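\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\de}{\delta}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E\,}
\newcommand{\xx}{\mathbf x}
\newcommand{\yy}{\mathbf y}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{The Skew Spectrum of Tractable\\ Valued Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for how many values of $\al$ a single tractable valued constraint language can simulate $\al$-bisubmodular functions by gadgets, when labels may be encoded by arbitrarily long tuples. We show that on $d$ labels the maximum is exactly $\binom{d-1}{2}$. In particular, no skew simulates a different one, and no tractable language on finitely many labels simulates them all. We also show that $\al$-bisubmodular functions can be simulated by a language with a commutative multimorphism if and only if $\al$ is rational.
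\end{abstract}

\section{Introduction}
A class of discrete functions is often minimised by encoding it into another one. Each label is replaced by a tuple of new labels and each cost function by a gadget, so that minima of sums are preserved. Submodular functions on a chain reduce to Boolean submodular functions in this way, and binary bisubmodular functions reduce to cuts, see e.\,g.\ \cite{Iwamasa}. For {\em valued constraint satisfaction problems} (VCSPs), the general form of such a reduction is called a {\em pp-construction} \cite{BOP,BSL}.

Huber, Krokhin and Powell \cite{HKP} found that the tractable VCSPs on three labels include an infinite family of classes, the {\em $\al$-bisubmodular} functions with skew $\al\in(0,1]$. Huber and Krokhin \cite{HK} placed the labels at the points $-\al,0,1$ of the real line and proved that these functions have a convex Lov\'asz extension. A min-max theorem and combinatorial algorithms followed in \cite{FTY} and \cite{FT}. The Lov\'asz extension encodes every skew into one and the same tractable problem, convex minimisation, but it uses infinitely many labels. It is natural to ask whether finitely many would do, or even whether the family collapses to a single class once encodings are allowed. In this paper we show that neither is the case, and we determine exactly how many skews can be simulated with a given number of labels.

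The closest earlier results concern fixed encodings. It is shown in \cite{HKP} that none of the conditions in the classification on three labels can be omitted. Kolmogorov \cite{Kol:roof} showed that bisubmodular relaxations can be stronger than submodular ones, and Iwamasa \cite{Iwamasa} found a ternary bisubmodular function with no submodular representation under the standard two-bit encoding. The bound below holds for all encodings and all tractable targets, including those with infinite costs. Hirai \cite{Hirai} describes skew bisubmodularity as submodularity on a semilattice with a valuation depending on $\al$. Our use of metrics is inspired by this description.

\subsection{Notation and Definitions}
For $\al\in(0,1]$ let $D=\{-\al,0,1\}$, ordered so that $0$ is least and the other two elements are incomparable. On comparable arguments, $\wedge_0$ returns the smaller one, and $\vee_0$ and $\vee_1$ return the larger one. On the incomparable pair, $\wedge_0$ and $\vee_0$ return $0$, and $\vee_1$ returns $1$. Orders, operations and maps are applied to tuples component-wise.

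\begin{definition}
A function $f:D^n\to\RR$ is {\em $\al$-bisubmodular} if all $\xx,\yy\in D^n$ satisfy
\begin{equation}\label{eq:def}
f(\xx\wedge_0\yy)+\al f(\xx\vee_0\yy)+(1-\al)f(\xx\vee_1\yy)\le f(\xx)+f(\yy).
\end{equation}
We write $\Gamma_\al$ for the set of these functions.
\end{definition}

Linear functions satisfy \eqref{eq:def} with equality. We use two known characterisations.
\begin{itemize}
\item[(K1)] Every point of $[-\al,1]^n$ is the mean of exactly one distribution on $D^n$ whose support is a chain. The {\em Lov\'asz extension} $f^L$ maps the point to the expectation of $f$ under this distribution. It is convex if and only if $f\in\Gamma_\al$ \cite{HK}.
\item[(K2)] One has $f\in\Gamma_\al$ if and only if $f$ is submodular on every orthant $\{0,c_1\}\times\dots\times\{0,c_n\}$, and every unary function $u$ obtained by fixing variables of $f$ satisfies $(1+\al)u(0)\le\al u(1)+u(-\al)$ \cite{HKP}.
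\end{itemize}

A {\em language} on a finite set $A$ is a set $\Gamma$ of functions $g:A^n\to\RR\cup\{\infty\}$ of various arities. It is {\em finite-valued} if $\infty$ does not occur. A probability distribution $\om$ on $m$-ary operations on $A$ {\em improves} $g$ if
$$\mathbb E_{t\sim\om}\, g(t(\xx_1,\dots,\xx_m))\le\tfrac1m\big(g(\xx_1)+\dots+g(\xx_m)\big)$$
for all $\xx_1,\dots,\xx_m\in A^n$. It is a {\em fractional polymorphism} of $\Gamma$ if it improves every $g\in\Gamma$. It is {\em idempotent} if its operations satisfy $t(x,\dots,x)=x$, and {\em cyclic} if $m\ge2$ and they satisfy $t(x_1,\dots,x_m)=t(x_2,\dots,x_m,x_1)$. A {\em commutative multimorphism} is a fractional polymorphism that is uniform on two commutative binary operations.

Cyclic fractional polymorphisms mark the border of tractability. The VCSP of a finite language with values in $\mathbb Q\cup\{\infty\}$ is solvable in polynomial time if the language has one \cite{KKR,Bulatov,Zhuk}, and is NP-hard otherwise \cite{KO}. Accordingly, we call a language {\em tractable} if it has a cyclic fractional polymorphism.

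\begin{definition}[Simulation]\label{def:sim}
A language $\Gamma$ on $A$ {\em simulates} a language $\Delta$ on $D$ if there are $k\ge1$ and random maps $e:D\to A^k$ and $r:A^k\to D$ with the following property. For every $n$-ary $f\in\Delta$ there is a function $\hat f:(A^k)^n\to\RR\cup\{\infty\}$, improved by all fractional polymorphisms of $\Gamma$, such that
\begin{equation}\label{eq:sim}
\EE\hat f(e(\xx))\le f(\xx)\quad\mbox{and}\quad \EE f(r(\yy))\le\hat f(\yy)
\end{equation}
for all $\xx$ and $\yy$. We say that $\hat f$ {\em represents} $f$.
\end{definition}

By \eqref{eq:sim}, replacing every $f$ by $\hat f$ in a VCSP instance preserves the optimum. A gadget built from $\Gamma$ by taking sums, scaling, shifting, minimising over variables and passing to sets of feasible or optimal tuples is improved by all fractional polymorphisms of $\Gamma$. So every pp-construction in the sense of \cite{BSL} is a simulation.

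For the upper bound we need only six functions from $\Gamma_\al$. Let $L_\al$ consist of
$$x,\qquad -x,\qquad |x-y|,\qquad \rho(x,y):=\max\{|\al x+y|,\ y-\al x\},$$
and the two functions $\kappa_c$, for $c\in\{1,-\al\}$, given by
$$\kappa_c(x,y,1):=0,\quad \kappa_c(x,y,-\al):=4,\quad
\kappa_c(x,y,0):=\begin{cases}0&\mbox{if } x=y=0,\\ 2&\mbox{if } x=y=c,\\ 1&\mbox{otherwise.}\end{cases}$$
The first four formulas are convex, and affine on the convex hull of every chain, so they define members of $\Gamma_\al$ by (K1). The function $\kappa_c(\cdot,\cdot,0)$ is monotone, at most $2$, and submodular on every orthant, so $\kappa_c\in\Gamma_\al$ by (K2). All six functions vanish at $\mathbf 0$, and the zeros of $\rho$ in $D^2$ are $(0,0)$ and $(1,-\al)$.

One can read $\kappa_1(x,y,0)$ as the joint entropy of fair bits $X_x$ and $Y_y$, where index $0$ means that the bit is absent. It says that $X_1=Y_{-\al}=X_{-\al}=Y_1$, and yet that $X_1$ and $Y_1$ are independent. This pattern is borrowed from the entropic Bell inequality of Braunstein and Caves \cite{BC}, which it violates.

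\begin{definition}[Skew Spectrum]
The {\em skew spectrum} $\Sp(\Gamma)$ is the set of all $\al\in(0,1]$ such that $\Gamma$ simulates $L_\al$.
\end{definition}

\subsection{Results}
\begin{theorem}\label{thm:main}
Every tractable language $\Gamma$ on $d\ge2$ labels satisfies
$$|\Sp(\Gamma)|\le\binom{d-1}{2}.$$
For every $d\ge2$, some tractable finite-valued language on $d$ labels simulates the whole of $\Gamma_\al$ for $\binom{d-1}{2}$ values of $\al$.
\end{theorem}
\begin{proof}
In Section~\ref{sec:hinges} we extract from a simulation of $L_\al$ an algebraic structure, called an $\al$-hinge, and show that one such structure arises from a pair of labels of $\Gamma$. Different skews need different pairs, and the unused pairs form a connected graph. This gives the bound (Proposition~\ref{prop:count}). A language attaining it is constructed in Proposition~\ref{prop:star}.
\end{proof}

The language $\Gamma_\beta$ is tractable, has three labels and simulates itself. This yields the first of the following consequences, and the second is immediate.

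\begin{corollary}
For $\al,\beta\in(0,1]$, the language $\Gamma_\beta$ simulates $L_\al$ if and only if $\al=\beta$. No tractable language simulates all the finite languages $L_\al$ with rational $\al$.
\end{corollary}

Simulations also detect whether the skew is rational.

\begin{theorem}\label{thm:rational}
For $\al\in(0,1]$ the following are equivalent.
\begin{itemize}
\item[(i)] $\al$ is rational.
\item[(ii)] Some finite-valued language with a commutative multimorphism simulates $\Gamma_\al$.
\item[(iii)] Some language having a cyclic fractional polymorphism with rational probabilities simulates $L_\al$.
\end{itemize}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:grid} shows that (i) implies (ii), by restricting the Lov\'asz extension to a grid. Clearly (ii) implies (iii), and Proposition~\ref{prop:rational} shows that (iii) implies (i).
\end{proof}

\section{Hinges for Skew Bisubmodular Functions}\label{sec:hinges}

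Throughout this section, $\Gamma$ is a language on $A$ with an $m$-ary cyclic fractional polymorphism $\om$. A statement about a random map that involves no expectation is meant for every outcome of positive probability. The first lemma is a version of the usual passage to a core, see \cite{TZ}.

\begin{lemma}\label{lem:core}
There are a set $A_0\subseteq A$, a random map $\pi:A\to A_0$ and an idempotent cyclic distribution $\om_0$ on operations on $A_0$ such that, whenever $\om$ improves $g$, one has $\EE g(\pi(\xx))\le g(\xx)$ and $\om_0$ improves the restriction of $g$ to $A_0$. If $\om$ has rational probabilities, so has $\om_0$.
\end{lemma}
\begin{proof}
Let $T$ be the random map $x\mapsto t(x,\dots,x)$ for $t\sim\om$. In the monoid generated by its outcomes, let $\varepsilon$ be a map whose image $A_0$ has least size. Run the Markov chain $s\mapsto T\circ s$ from the identity, stop at the first recurrent state $s$, and put $\pi:=\varepsilon\circ s$. If $g(\xx)<\infty$, then $g(s(\xx))$ is a finite superharmonic function of the state, so it is constant on each recurrent class. As $\pi$ lies in the class of $s$, we get $\EE g(\pi(\xx))=\EE g(s(\xx))\le g(\xx)$.

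For independent $\pi$ and $t$, the distribution of $\pi\circ t$ therefore improves the restriction of $g$. By the choice of $\varepsilon$, the map $\tau(x):=\pi(t(x,\dots,x))$ permutes $A_0$. The walk $\xx\mapsto\tau(\xx)$ on $A_0^n$ has only recurrent states and $g$ is superharmonic for it, so $g\circ\tau=g$. Take for $\om_0$ the distribution of $\tau^{-1}\circ\pi\circ t$. Its probabilities are rational if those of $\om$ are.
\end{proof}

We replace $A$, $\om$ and $e$ by $A_0$, $\om_0$ and $\pi\circ e$. From now on $\om$ is idempotent, and all we use about the functions $\hat f$ is that they satisfy \eqref{eq:sim} and are improved by $\om$.

\subsection{Metric Algebras}

Equip $A$ with the operations in the support of $\om$. By an {\em algebra} we mean a quotient of a subalgebra of a finite power of $A$, so that $\om$ acts on every algebra. A function on an algebra is {\em $\om$-convex} if $\om$ improves it, and {\em $\om$-affine} if it is real-valued and both it and its negative are $\om$-convex.

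Sums and positive multiples of $\om$-convex functions are $\om$-convex. So are the functions obtained by fixing variables (by idempotency), by minimising over variables, or by minimising over the classes of a congruence. The points where an $\om$-convex function is finite form a subalgebra. We will often use the following rule:
\begin{equation}\label{eq:zero}
\mbox{the zeros of a non-negative $\om$-convex function form a subalgebra.}
\end{equation}

An algebra $C$ is {\em metric} if it carries a metric $\de$ that is $\om$-convex on $C^2$. The {\em interval} between $u$ and $v$ is the set of all $z$ with $\de(u,z)+\de(z,v)=\de(u,v)$. It is a subalgebra by \eqref{eq:zero}.

Suppose that $G:C^2\to[0,\infty)$ is symmetric, $\om$-convex and zero on the diagonal. The shortest path distance with edge lengths $G$ is then $\om$-convex, as it is a sum of copies of $G$ minimised over the inner vertices. Quotients of metric algebras are therefore metric: minimise $\de$ over the classes and take shortest paths. On products we use the sum of the metrics.

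\begin{lemma}\label{lem:binary}
There is a random binary term $*$ that is commutative on every metric algebra and satisfies $2\,\EE g(\xx*\yy)\le g(\xx)+g(\yy)$ for every $\om$-convex $g$.
\end{lemma}
\begin{proof}
Let $s_0(x,y):=x$ and $s_{j+1}(x,y):=t(s_j(x,y),s_j(y,x),\dots,s_j(y,x))$, with a fresh $t\sim\om$ in each step. One step replaces the pair $u=s_j(x,y)$, $v=s_j(y,x)$ by $t(u,v,\dots,v)$, $t(v,u,\dots,u)$. This does not increase $g(u)+g(v)$ in expectation. By cyclicity $t(u,v,\dots,v)=t(v,u,v,\dots,v)$, so the expected distance of the new pair in a metric algebra is at most $(1-\frac2m)\de(u,v)$.

There are only finitely many binary term operations on $A$, and terms that agree on $A$ agree on all algebras. Take a limit point of the distributions of the $s_j$, and exchange the two arguments with probability $\frac12$.
\end{proof}

Let $\{u,v\}$ be a two-element subalgebra of a metric algebra. Applying the lemma to $\de(u,\cdot)$ and $\de(v,\cdot)$ shows that $u*v$ takes each of the values $u$ and $v$ with probability $\frac12$. Write $\sqcap$ for $*$ conditioned on $u*v=u$, and $\sqcup$ for $*$ conditioned on $u*v=v$. We say that these random terms are {\em oriented by} $(u,v)$. Every $\om$-convex $g$ satisfies
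\begin{equation}\label{eq:sub}
\EE g(\xx\sqcap\yy)+\EE g(\xx\sqcup\yy)\le g(\xx)+g(\yy).
\end{equation}

\begin{definition}[Hinge]
For $\al>0$, an {\em $\al$-hinge} is a metric algebra $C$ with three distinct elements $a,o,b$ such that
\begin{itemize}
\item[(H1)] $a$ and $b$ generate $C$,
\item[(H2)] $\{(o,o),(a,b)\}$ is a subalgebra of $C^2$, and
\item[(H3)] $(1+\al)G(o)\le\al G(a)+G(b)$ for every $\om$-convex $G:C\to\RR$.
\end{itemize}
\end{definition}

Exchanging $a$ and $b$ turns an $\al$-hinge into a $\frac1\al$-hinge.

\subsection{From a Simulation to a Hinge}

A {\em simulation on an algebra} $B$ consists of a fixed map $e:D\to B$ whose image generates $B$, a random map $r:B\to D$, and $\om$-convex functions $\hat f$ satisfying \eqref{eq:sim} for all $f\in L_\al$. Put
$$h(y):=\EE r(y).$$
The functions representing $x$ and $-x$ are at least $h$ and $-h$ respectively. Their sum is non-negative and vanishes on $e(D)$, so it vanishes everywhere by \eqref{eq:zero}. Hence $h$ is $\om$-affine and $h(e(x))=x$.

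It follows that $r(e(x))=x$ for the extreme values $x=1$ and $x=-\al$. The same holds for $x=0$, because $\hat\rho(e(0),e(0))\le0$ and $(0,0)$ is the only zero of $\rho$ on the diagonal. Thus $\hat f(e(\xx))=f(\xx)$. By idempotency $e(D)^n$ generates $B^n$, so every $\hat f$ is real-valued.

\begin{lemma}\label{lem:local}
If $\al\in\Sp(\Gamma)$, there is a simulation on an algebra $C$ in which $|x-y|$ is represented by a metric $\de$, and in which $a:=e(1)$, $o:=e(0)$ and $b:=e(-\al)$ satisfy {\rm(H2)}.
\end{lemma}
\begin{proof}
{\bf Fixing the encoding:}
Let $e_1,\dots,e_N$ be the outcomes of the map $e$ in Definition~\ref{def:sim}, with probabilities $w_1,\dots,w_N$. Encode $x$ by $(e_1(x),\dots,e_N(x))$, and decode by applying $r$ to block $i$ with probability $w_i$. Represent $f$ by $\sum_i w_i\hat f(\yy_i)$, where $\yy_i$ is the tuple of $i$-th blocks. This is a simulation on the subalgebra $B$ generated by the three codewords.

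\smallskip\noindent{\bf Making it metric:}
Symmetrise the function representing $|x-y|$. It vanishes on the diagonal by \eqref{eq:zero}. Let $\de$ be its shortest path distance. Since $\EE|r(y)-r(z)|$ satisfies the triangle inequality, it is at most $\de(y,z)$, and so $\de$ also represents $|x-y|$. The relation $\de(y,z)=0$ is a congruence, and $r$ is constant on its classes. Passing to the quotient and minimising each $\hat f$ over the classes, we may assume that $\de$ is a metric on $B$.

\smallskip\noindent{\bf Moving the codewords:}
Put $o:=e(0)$, and let $E$ be the subalgebra of $B^2$ generated by $(o,o)$ and $(e(1),e(-\al))$. The function $\hat\rho$ vanishes on $E$. So, for $(u,v)\in E$, the pair $(r(u),r(v))$ equals $(1,-\al)$ with probability $h(u)$ and $(0,0)$ otherwise.

For $\xx\in D^n$, let $\xx[u,v]$ be obtained by substituting $u,o,v$ for $1,0,-\al$. As $f(\mathbf 0)=0$, we have $\EE f(r(\xx[u,v]))=h(u)f(\xx)$. Hence $\hat f(\xx[u,v])-h(u)f(\xx)$ is a non-negative $\om$-convex function of $(u,v)\in E$. It vanishes on both generators, so
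\begin{equation}\label{eq:scale}
\hat f(\xx[u,v])=h(u)f(\xx)\qquad\mbox{for all }(u,v)\in E.
\end{equation}

Choose $(a,b)\in E\setminus\{(o,o)\}$ closest to $(o,o)$. These two points form an interval of $E$, which gives (H2). By \eqref{eq:scale},
$$\de(a,b)=(1+\al)h(a)=\de(a,o)+\de(o,b).$$
Thus $h(a)>0$, and the algebra $C$ generated by $a,o,b$ lies in the interval between $a$ and $b$. For $y\in C$ we get
$$\EE\big(|r(a)-r(y)|+|r(y)-r(b)|\big)\le\de(a,b)=\EE|r(a)-r(b)|.$$
So every outcome of $r$ with $r(a)=r(b)=0$ is zero on all of $C$. Now condition $r$ on $r(a)=1$, divide every $\hat f$ by $h(a)$, and encode $1,0,-\al$ by $a,o,b$. The second inequality in \eqref{eq:sim} is preserved on $C$, and the first one is \eqref{eq:scale}.
\end{proof}

The next lemma is the heart of the proof. It shows that a simulation forces its skew on {\em every} $\om$-convex function on $C$, including those that play no part in the simulation.

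\begin{lemma}\label{lem:hinge}
The algebra $C$ of Lemma~\ref{lem:local} is an $\al$-hinge.
\end{lemma}
\begin{proof}
Let $\sqcap$ and $\sqcup$ be oriented by $(o,a)$. By (H2) they are also oriented by $(o,b)$.

\smallskip\noindent{\bf Distances:}
By \eqref{eq:sim} we have $\de(a,y)\ge1-h(y)$ and $\de(y,b)\ge h(y)+\al$. Every $y\in C$ lies in the interval between $a$ and $b$, which are at distance $1+\al$. Therefore
\begin{equation}\label{eq:dist}
\de(a,y)=1-h(y)\quad\mbox{and}\quad\de(y,b)=h(y)+\al.
\end{equation}
In particular, $a$ is the only maximiser of $h$ and $b$ is its only minimiser. Apply \eqref{eq:sub} to $\de$ at $(a,a),(b,o)$ and at $(b,b),(a,o)$:
$$\EE\de(a\sqcap b,o)+\EE\de(a\sqcup b,a)\le\al,\qquad
\EE\de(a\sqcap b,o)+\EE\de(a\sqcup b,b)\le1.$$
The two terms containing $\sqcup$ add up to $1+\al$, so
\begin{equation}\label{eq:meet}
a\sqcap b=o,\qquad\EE\de(a\sqcup b,a)=\al,\qquad\EE\de(a\sqcup b,b)=1.
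\end{equation}
The first equation proves (H1).

\smallskip\noindent{\bf The functions $\kappa_c$:}
Put
$$H(x):=\hat\kappa_1(x,o,o),\quad P(x):=\hat\kappa_1(x,a,o)-1,\quad Q(x):=\hat\kappa_{-\al}(x,b,o)-1.$$
By \eqref{eq:sim}, $P(x)$ is at least the probability of $r(x)=1$, and $H(x)$ and $Q(x)$ are at least the probability of $r(x)=-\al$. Hence
\begin{equation}\label{eq:lower}
P\ge\max\{h,0\}\quad\mbox{and}\quad H,Q\ge\max\{-h/\al,0\}.
\end{equation}
Rule \eqref{eq:zero} gives $\hat\kappa_c(x,y,a)=0$ and $\hat\kappa_1(x,b,o)=1$ for all $x,y\in C$. We now use \eqref{eq:sub} three times. For $\hat\kappa_1$ at $(x,a,o),(y,a,a)$, and likewise for $\hat\kappa_{-\al}$ at $(x,b,o),(y,b,a)$, it yields
\begin{equation}\label{eq:mono}
\EE P(x\sqcap y)\le P(x)\quad\mbox{and}\quad\EE Q(x\sqcap y)\le Q(x).
\end{equation}
For $\hat\kappa_1$ at $(z,b,o),(z,o,a)$ it yields $H(z)\le1$. For $\hat\kappa_1$ at $(y,a,o),(z,o,o)$ it then yields
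\begin{equation}\label{eq:bell}
\EE H(y\sqcap z)+\EE P(y\sqcup z)\le P(y)+H(z)\le P(y)+1.
\end{equation}

\smallskip\noindent{\bf The two sides of $C$:}
Let $C_+$ be the set of zeros of $Q$, and $C_-$ the set of zeros of $P$. Then $o,a\in C_+$ and $o,b\in C_-$. By \eqref{eq:lower}, $h\ge0$ on $C_+$ and $h\le0$ on $C_-$. By \eqref{eq:mono}, if $x$ lies in one of these sets, then so does $x\sqcap y$ for every $y\in C$.

We claim that $o$ is the only zero of $h$ in $C_+\cup C_-$. Let $x\in C_+$ with $h(x)=0$. The element $x\sqcap b$ lies in the interval between $x$ and $b$. It also lies in $C_+$, so $\de(x\sqcap b,b)\ge\al=\de(x,b)$ by \eqref{eq:dist}. Hence $x\sqcap b=x$. As $h$ is $\om$-affine, $\EE h(x\sqcup b)=h(b)$, and so $x\sqcup b=b$. Now \eqref{eq:sub} for $\de$ at $(a,x),(b,b)$, together with \eqref{eq:meet}, gives
$$\de(o,x)+1\le\de(a,x)=1.$$
Thus $x=o$. For $x\in C_-$, the same argument with $a$ and $b$ exchanged gives $\de(o,x)+\al\le\de(b,x)=\al$.

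\smallskip\noindent{\bf Proof of (H3):}
Let $G:C\to\RR$ be $\om$-convex. We may assume $G(o)=0$. For every $s\in\RR$ the function $G_s:=G-sh$ is $\om$-convex. Let $M_+(s)$ and $M_-(s)$ be its minima on $C_+$ and $C_-$. They are continuous and piecewise linear in $s$. Fix an $s$ at which both are differentiable, and put
$$p:=-M_+'(s)\quad\mbox{and}\quad q:=M_-'(s)/\al.$$
Then $h=p$ at every minimiser of $G_s$ on $C_+$, and $h=-\al q$ at every minimiser on $C_-$. We will show that $p+q\le1$.

Let $x$, $y$ and $z$ minimise $G_s$ on $C_+$, $C_-$ and $C$ respectively. Since $y\sqcap z\in C_-$, we have $G_s(y\sqcap z)\ge G_s(y)$, and clearly $G_s(y\sqcup z)\ge G_s(z)$. By \eqref{eq:sub} both are equalities. So $y\sqcap z$ is a minimiser on $C_-$, which gives $H(y\sqcap z)\ge q$ by \eqref{eq:lower}, and $y\sqcup z$ is a minimiser on $C$.

In the same way, $z\sqcap x$ is a minimiser on $C_+$. By \eqref{eq:mono} and \eqref{eq:lower},
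$$P(z)\ge\EE P(z\sqcap x)\ge p.$$
This holds for every minimiser on $C$, so also $P(y\sqcup z)\ge p$. As $P(y)=0$, inequality \eqref{eq:bell} gives $p+q\le1$.

It follows that
$$\Psi(s):=M_-(s)/\al-M_+(s)-s$$
is non-increasing. For large negative $s$, the minima on $C_+$ and $C_-$ are attained at $o$ and $b$, and $\Psi(s)=G(b)/\al$. For large positive $s$, they are attained at $a$ and $o$, and $\Psi(s)=-G(a)$. Hence $\al G(a)+G(b)\ge0$, as required.
\end{proof}

\begin{proposition}\label{prop:rational}
If $\om$ has rational probabilities, then every $\al\in\Sp(\Gamma)$ is rational.
\end{proposition}
\begin{proof}
The $\om$-affine functions on $C$ are the solutions of a homogeneous linear system with rational coefficients. The solution $h$ separates $a$ from $o$, so some rational solution $G$ does. Applying (H3) to $G$ and $-G$ gives $\al=(G(o)-G(b))/(G(a)-G(o))$.
\end{proof}

\subsection{Counting Hinges}

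So far the hinge comes from an arbitrarily large power of $A$. We now bring it down to $A$ itself. The second step below is the minimal set argument of tame congruence theory \cite[Chapter~4]{HM}, which we give in full.

\begin{lemma}\label{lem:down}
If an $\al$-hinge exists, then some subalgebra of $A$ has a homomorphism onto an $\al$-hinge.
\end{lemma}
\begin{proof}
Every quotient of an $\al$-hinge with more than one element is an $\al$-hinge. Indeed, it is metric, it inherits (H1)--(H3), and $a\ne b$ in it by (H1) and idempotency. If $o=a$ or $o=b$ in the quotient, then (H3) fails for the distance to $b$ or to $a$ respectively.

Let $\varphi$ be a homomorphism from a subalgebra $B$ of $A^k$ onto an $\al$-hinge $C$. It suffices to find a common quotient, with more than one element, of $C$ and of a coordinate projection of $B$. Recall that a {\em polynomial} is a term in which constants may occur, and that polynomials preserve congruences.

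\smallskip\noindent{\bf A retraction of $C$:}
Choose distinct $u,v\in C$ at least distance. They form an interval and hence a subalgebra. Let $\sqcap$ and $\sqcup$ be oriented by $(u,v)$, and put
$$\ex(z):=\de(u,z)+\de(z,v)-\de(u,v).$$
We claim that, for $z\notin\{u,v\}$, some outcome of $z\sqcap v$ or $z\sqcup u$ has a smaller value of $\ex$ than $z$. Suppose not. Then \eqref{eq:sub} for $\ex$ shows that $z\sqcup v$ and $z\sqcap u$ always lie in $\{u,v\}$, whereas $z\sqcap v$ and $z\sqcup u$ never do. So $z\sqcap u\ne z\sqcap v$ and $z\sqcup u\ne z\sqcup v$. Now \eqref{eq:sub} for $\de$ at $(z,z),(u,v)$ gives $2\de(u,v)\le\de(u,v)$, a contradiction.

The polynomials $z\mapsto z\sqcap v$ and $z\mapsto z\sqcup u$ fix $u$ and $v$. By the claim, a suitable composition of them maps all of $C$ to $\{u,v\}$.

\smallskip\noindent{\bf A retraction of $B$:}
Call a unary polynomial $\psi$ of $B$ {\em good} if $\varphi(\psi(B))=\{u,v\}$ and $\varphi(\psi(x))=\varphi(x)$ whenever $\varphi(x)\in\{u,v\}$. Lifting the constants of the retraction above gives a good polynomial. Choose a good $\psi$ whose image $U$ has least size. After replacing $\psi$ by a power, it is the identity on $U$. If a polynomial $\chi$ maps $U$ to $U$ and preserves $\varphi$ on $U$, then $\chi\circ\psi$ is good, so $\chi$ permutes $U$.

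Let $V:=U\cap\varphi^{-1}(v)$, and fix an outcome of $\sqcap$. Put
$$\mu_1(x,y):=\psi(x\sqcap y),\qquad\mu_{i+1}(x,y):=\mu_1(\mu_i(x,y),y),\qquad\mu:=\mu_{|U|!}.$$
For $x,y\in U$ one has $\varphi(\mu_i(x,y))=\varphi(x)\sqcap\varphi(y)$. If $y\in V$, then $\mu_1(\cdot,y)$ permutes $U$, and so $\mu(x,y)=x$ for all $x\in U$. If $x\in V$, then $\mu(x,\cdot)$ permutes $U$, and we have just seen that it is constant on $V$. Hence $|V|=1$. The same argument with $\sqcup$ and $u$ shows that $|U|=2$.

The two elements of $U$ differ in some coordinate $j$. Both $\varphi$ and the $j$-th projection are injective on $U$, so $\psi$ is constant on the classes of both their kernels. It is then constant on the classes of the join $\theta$ of these kernels. As $\psi$ is not constant, $B/\theta$ is the required quotient.
\end{proof}

\begin{lemma}\label{lem:two}
Let $0<\al_1<\al_2$. For $i=1,2$, let $\varphi_i$ be a homomorphism from an algebra $B$ onto an $\al_i$-hinge $C_i$. Suppose that there are $x,y\in B$ with $\varphi_i(x)=a$ and $\varphi_i(y)=b$ for both $i$. Then $\varphi_1$ maps a proper subalgebra of $B$ onto $C_1$.
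\end{lemma}
\begin{proof}
We use the letters $a,o,b$ in both hinges. Let $S$ be the image of $B$ in $C_1\times C_2$, and let $\Phi$ be the distance to $S$. Then $\Phi$ is $\om$-convex and $\Phi(a,a)=\Phi(b,b)=0$. It suffices to find $c\in C_2$ with $\Phi(a,c)=\Phi(b,c)=0$, since then the proper subalgebra $\varphi_2^{-1}(c)$ is mapped onto $C_1$ by (H1).

By (H2), in each hinge the event $o*a=o$ coincides with the event $o*b=o$, and it has probability $\frac12$. Let $\gamma$ be the probability that it occurs in both hinges. Then it occurs in neither with probability $\gamma$, and in a given one only with probability $\frac12-\gamma$.

\smallskip\noindent{\bf Case $\gamma>0$:}
Lemma~\ref{lem:binary} at $(a,o),(o,b)$ simplifies to
$$\Phi(o,o)+\Phi(a,b)\le\Phi(a,o)+\Phi(o,b).$$
Applying (H3) to $\Phi(a,\cdot)$ on $C_2$ and to $\Phi(\cdot,b)$ on $C_1$, we obtain
$$\Phi(a,b)\le\Big(\frac1{1+\al_2}+\frac{\al_1}{1+\al_1}\Big)\Phi(a,b).$$
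The factor is less than $1$, so $\Phi(a,b)=0$ and we take $c=b$.

\smallskip\noindent{\bf Case $\gamma=0$:}
Lemma~\ref{lem:binary} at $(a,a),(o,o)$ and at $(b,b),(o,o)$ gives
$$\Phi(a,o)+\Phi(o,a)\le\Phi(o,o)\quad\mbox{and}\quad\Phi(b,o)+\Phi(o,b)\le\Phi(o,o).$$
So the four terms on the left are each at most $\Phi(o,o)$. By (H3) for $\Phi(\cdot,o)$ and $\Phi(o,\cdot)$, they all equal $\Phi(o,o)$. Then they are all zero, and we take $c=o$.
\end{proof}

\begin{proposition}\label{prop:count}
$|\Sp(\Gamma)|\le\binom{|A|-1}{2}$.
\end{proposition}
\begin{proof}
Write $\langle x,y\rangle$ for the subalgebra generated by $x$ and $y$. Let $\al\in\Sp(\Gamma)$. By Lemmas~\ref{lem:hinge} and~\ref{lem:down} and by (H1), there are $x,y\in A$ and a homomorphism from $\langle x,y\rangle$ onto an $\al$-hinge that sends $x$ to $a$ and $y$ to $b$. Choose them with $|\langle x,y\rangle|$ least, and say that $\al$ {\em uses} the pair $\{x,y\}$. No proper subalgebra of $\langle x,y\rangle$ maps onto an $\al$-hinge, since preimages of $a$ and $b$ in it would be a smaller choice.

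Suppose that two different skews $\al,\beta\in(0,1]$ use the same pair. Depending on whether they order it in the same way, Lemma~\ref{lem:two} applies with the parameters $\al$ and $\beta$, or with $\al$ and $1/\beta$. In both cases the parameters are different, and the lemma contradicts one of the two minimal choices. So different skews use different pairs.

Finally, we show by induction on $|\langle x,y\rangle|$ that any two distinct labels $x,y$ are joined by a path of unused pairs. If $\{x,y\}$ is unused, this is clear. Otherwise, let $w\in\langle x,y\rangle$ be a preimage of $o$. By (H2), the images of $\langle x,w\rangle$ and $\langle w,y\rangle$ have two elements each. So these are proper subalgebras of $\langle x,y\rangle$, and the induction hypothesis joins $x$ to $w$ and $w$ to $y$.

At least $|A|-1$ pairs are therefore unused, and at most $\binom{|A|}2-(|A|-1)=\binom{|A|-1}2$ are used.
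\end{proof}

\section{Constructing Simulations}

\subsection{Weighted Stars}

\begin{proposition}\label{prop:star}
For every $d\ge2$, some tractable finite-valued language on $d$ labels simulates $\Gamma_\al$ for $\binom{d-1}2$ values of $\al$.
\end{proposition}
\begin{proof}
Let $A:=\{0,\dots,d-1\}$, and let $\ell_1<\dots<\ell_{d-1}$ be primes. Let $\de$ be the metric of the star in which $i$ is joined to $0$ by an edge of length $\ell_i$. Put $x\wedge x:=x$, and $x\wedge y:=0$ for $x\ne y$. For $\theta\in(0,1)$ define a commutative operation $J_\theta$ by $J_\theta(x,x)=J_\theta(x,0)=x$ and, for $0<i<j$,
$$J_\theta(i,j):=\begin{cases}0&\mbox{if }\theta\le\ell_i/\ell_j,\\ j&\mbox{otherwise.}\end{cases}$$
Let $\om$ choose $\wedge$ with probability $\frac12$, and otherwise $J_\theta$ with $\theta$ uniform. Let $\Gamma$ consist of all real-valued functions improved by $\om$. This language is tractable.

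We first show that $\de\in\Gamma$. By commutativity and the triangle inequality, it suffices to prove
$$\de(x\wedge y,x'\wedge y)+\EE\de(J_\theta(x,y),J_\theta(x',y))\le\de(x,x'),$$
and it suffices to do so for an edge $x=0$, $x'=i$. The cases $y=0$ and $y=i$ are immediate. For another leaf $y=j$ the first term is zero. The second is $\frac{\ell_i}{\ell_j}\ell_j$ if $j>i$, and $\ell_j+(1-\frac{\ell_j}{\ell_i})\ell_i$ if $j<i$. Both equal $\ell_i$.

Now fix $0<i<j$ and put $\al:=\ell_i/\ell_j$. These $\binom{d-1}2$ ratios are distinct. Let $e$ identify $-\al,0,1$ with $i,0,j$. On this subalgebra, being improved by $\om$ is exactly \eqref{eq:def}. For $f\in\Gamma_\al$ and $K:=\max f-\min f$, the function
$$\hat f(\yy):=\min_{\xx\in\{i,0,j\}^n}\Big(f(\xx)+K\sum_{l=1}^n\de(x_l,y_l)\Big)$$
therefore lies in $\Gamma$, and $\hat f(e(\xx))\le f(\xx)$. Let $r$ fix $i$ and $j$ and send all other labels to $0$. If $\xx\ne r(\yy)$, then $\xx\ne\yy$ and the penalty is at least $K$. Hence $\hat f(\yy)\ge f(r(\yy))$.
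\end{proof}

\subsection{The Lov\'asz Extension on a Grid}

Let $p\le q$ be positive integers and $A:=\{-p,\dots,q\}$. If $yy'\ge0$, let $y\wedge y'$ be the argument of smaller absolute value, and otherwise let $y\wedge y':=0$. Put $y\vee y':=y+y'-(y\wedge y')$. Both operations are commutative and map into $A$. The functions with the multimorphism $(\wedge,\vee)$ are Kolmogorov's {\em weakly tree-submodular} functions \cite{Kol:tree} on the path $A$ rooted at $0$.

\begin{proposition}\label{prop:grid}
The real-valued weakly tree-submodular functions on $A$ simulate $\Gamma_{p/q}$.
\end{proposition}
\begin{proof}
Let $\al:=p/q$, $e(x):=qx$ and $\hat f(\yy):=f^L(\yy/q)$. For $\theta$ uniform in $(0,1)$, let $r(y)$ be $1$ if $y>\theta q$, be $-\al$ if $y<-\theta p$, and be $0$ otherwise. The outcomes of $r(\yy)$ form a chain with mean $\yy/q$. So $\hat f(\yy)=\EE f(r(\yy))$, and \eqref{eq:sim} holds with equality.

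Let $\yy,\yy'\in A^n$. One has $r(\yy)\wedge_0r(\yy')=r(\yy\wedge\yy')$. Let $\mathbf z$ be $r(\yy)\vee_0r(\yy')$ with probability $\al$, and $r(\yy)\vee_1r(\yy')$ otherwise, this choice being independent of $\theta$. Taking expectations in \eqref{eq:def} gives
$$\hat f(\yy\wedge\yy')+\EE f(\mathbf z)\le\hat f(\yy)+\hat f(\yy').$$
For linear functions this is an equality, so $\mathbf z$ has mean $(\yy\vee\yy')/q$. Since $f^L$ is a convex extension of $f$, Jensen's inequality yields $\EE f(\mathbf z)\ge\hat f(\yy\vee\yy')$. Thus $\hat f$ is weakly tree-submodular.
\end{proof}

\end{document}
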